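# A Short Proof That the Ordered Partition Finds k Nearest Neighbors of Uniform Data in Constant Expected Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short proof of the theorem of Kim and Park that, for fixed $k$ and $d$, their ordered partition finds $k$ nearest neighbors among $n$ independent uniform samples in a $d$-dimensional cube in constant expected time. The proof uses only binomial tail bounds on one axis at a time. It holds for every $n\ge k$ and every test sample in the cube, and it includes the cost of the table lookup. A second, longer calculation proves the two numerical bounds of Kim and Park, with their constants unchanged, for a uniformly distributed test sample and sufficiently large $n$.**

*Index Terms*—**Branch and bound, expected time, $k$ nearest neighbors, ordered partition, search tree.**

## I. Introduction

The cost of a nearest neighbor classifier or density estimate lies mostly in finding the neighbors. Partitioning the feature space reduces this cost. The saving is hard to analyze when the partition is built from the training samples, because the cells and the search radius then depend on the same data.

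Friedman *et al.* [1] argued that a $k$-$d$ tree search examines a bounded expected number of samples. Their argument, elaborated by Skrodzki [2], approximates the cells by cubes.

Bentley *et al.* [3] obtained constant expected time on a fixed grid, where the number of cells near the test sample grows polynomially with the radius and the chance of needing them decays exponentially. Cleary [4] and Arya *et al.* [5] gave finer counts of the cells visited.

Bazzani and Dasgupta [6] bounded, with high probability, the number of cells visited in a $k$-$d$ tree on uniform data. They confine the search to a ball determined by the first cell, and show that all cells are well shaped. This requires at least logarithmically many samples in a leaf.

Kim and Park [7] introduced the ordered partition and concluded that its expected search time is constant for uniform samples and large $n$. For the numbers $n_k$ and $n_t$ of terminal and nonterminal nodes searched, the root excluded, their equations (18) and (21) read

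$$E[n_k]<T_d,\qquad E[n_t]<\sum_{l=1}^{d-1}T_l, \tag{1}$$

where

$$T_l=\prod_{j=d-l+1}^{d}\bigl(1+\sqrt j\,k^{1/j}\bigr). \tag{2}$$

Their derivation treats the search region as a hyperellipse, replaces random widths by their means, and assumes that the search radii at different levels are independent. We know of no earlier proof that removes these approximations.

This correspondence proves the constant expected time without estimating the shape or volume of the search region. There are two observations. First, the first $k$ samples examined already give a radius with an exponential tail. Second, a node that comes late among its siblings can lie within that radius only if a short interval is overcrowded. The use of an initial radius is as in [6], and the final summation is as in [3]. Naming each node by its position in the search order lets us apply both to a random tree with only a union bound.

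Section II fixes the algorithm. Section III-A is the whole proof of constant expected time. Section III-B is needed only for the particular constants in (1), which it proves for $d\ge2$, a uniform test sample, and large $n$. Section IV concludes.

## II. Search Procedure

Let $n\ge k$ and $p=\lfloor n^{1/d}\rfloor$. We scale the cube to $[0,p]^d$ and denote the test sample by $q=(q_1,\dots,q_d)$.

*Preprocessing:* The root, at level 0, holds all the training samples. For $i<d$, a node at level $i-1$ orders its samples by the $i$th coordinate and divides them into $p$ consecutive groups, of prescribed sizes differing by at most one. These groups are its sons. The largest coordinates of the first $p-1$ groups cut $[0,p]$ into $p$ intervals, the *sides* of the sons.

A node at level $d-1$ is called a *column*. It has one terminal son for each of its samples, and the side of that son is a single point, the $d$th coordinate of the sample. The *cell* of a node at level $l$ is the product of the sides along its path with $[0,p]^{d-l}$.

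A column holds between $p$ and $2^dp$ samples. Hence, if a nonterminal node holds $pM$ samples, then

$$M\ge1,\quad\text{and each son holds between } M/2^d \text{ and } 2M \text{ samples.} \tag{3}$$

*Searching:* The *gaps* $g_1,\dots,g_l$ of a node $v$ at level $l$ are the distances from $q_1,\dots,q_l$ to the sides along its path. A gap is zero when the side contains the coordinate. The node distance $\delta(v)=(g_1^2+\dots+g_l^2)^{1/2}$ is a lower bound on the distance from $q$ to every sample of $v$.

The search is depth first, and takes the sons of a node in order of increasing gap. A son is *searched* if its node distance is less than the *threshold*, which is the $k$th smallest distance among the samples examined so far, or infinity until there are $k$. The first son to fail is rejected together with its remaining siblings. A sample is examined when its terminal node is searched.

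Give the sons of each node the ranks $0,1,2,\dots$ in this order. The *address* of a node is the list of ranks along its path. The nonterminal nodes with address $(0,\dots,0)$ contain $q$ in their cells, and are called *home nodes*.

We implement the hash lookup suggested in [7] as follows. For each integer $h\in[0,p]$, a nonterminal node stores its leftmost son whose side has upper end at least $h$, or its last son if there is none. These tables take $O(n)$ space in all. To locate $q_i$, start at entry $\lfloor q_i\rfloor$ and walk to the right. Every son passed over has $g_i\le1$. The sons can then be listed by rank, in constant time each, with one pointer moving left and one moving right.

## III. Performance Analysis

Fix $k$ and $d$, and let the training samples be independent and uniform in the cube. Ties have probability zero and are ignored.

### A. Constant Expected Time

Fix any $q$ in the cube. Consider the node with a given address at level $i-1$. The first $i-1$ coordinates of the data determine which $pM$ samples it holds. Given those coordinates, the number $Z$ of its samples whose $i$th coordinate lies in a fixed subinterval of $[0,p]$ of length $L$ is therefore binomial with mean $LM$. We use the Chernoff bounds [8]

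$$\Pr[Z\le\nu/2]\le e^{-\nu/8}\ \text{ if } E[Z]\ge\nu,\qquad \Pr[Z\ge2\nu]\le e^{-\nu/3}\ \text{ if } E[Z]\le\nu. \tag{4}$$

*The radius:* Let $R$ be the largest distance from $q$ to the first $k$ samples examined. Every searched node has $\delta(v)\le R$, since it either holds one of these samples or is tested when the threshold is at most $R$.

Let $4k\le\rho<p$. Suppose that the home side at a level $i<d$ contains $q_i+\rho$. Then $(q_i,q_i+\rho)$ holds at most $2M\le\rho M/2$ samples of the parent, which has probability at most $e^{-\rho/8}$. The same holds for $q_i-\rho$. Likewise, the probability that fewer than $k$ samples of the home column have last coordinate within $\rho$ of $q_d$ is at most $e^{-\rho/8}$.

If none of these $2d-1$ events occurs, the first $k$ samples examined are within $\rho$ of $q$ in every coordinate. Thus

$$\Pr[R>\rho\sqrt d\,]\le(2d-1)e^{-\rho/8}\qquad(\rho\ge4k), \tag{5}$$

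the case $\rho\ge p$ being trivial.

*The number of nodes:* Call a node *near* if all its gaps are at most $\max(R,1)$. Fix an address whose largest rank is $t$, attained at level $i$. Put $r=(t-1)/2^{d+2}$, and suppose that $r\ge4k\sqrt d$.

If the node with this address exists and is near, then $R>r$ or $g_i\le r$. In the second case, $t+1$ sibling sides meet $[q_i-r,q_i+r]$, and all but the two outermost lie inside it. By (3), the interval holds at least $(t-1)M/2^d=4rM$ samples of their parent, while the mean is at most $2rM$. By (4) and (5), the address belongs to a near node with probability at most

$$\pi_t=2d\exp\left(-\frac{t-1}{2^{d+5}\sqrt d}\right). \tag{6}$$

Put $\pi_t=1$ for the finitely many smaller $t$. At most $d(t+1)^d$ addresses have largest rank $t$. Hence the expected number of near nodes below the root is at most

$$\sum_{t\ge0}d(t+1)^d\pi_t<\infty, \tag{7}$$

which depends on neither $n$ nor $q$.

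*The time:* Every node that is searched, or passed over in a lookup, is near. All other work is $O(d+k)$ per searched node, including at most one failed test among its sons. Therefore (7) proves the main theorem: **for fixed $k$ and $d$, the expected search time is bounded by a constant, uniformly over all $n\ge k$ and all test samples in the cube.** ∎

### B. The Numerical Bounds

Now let $d\ge2$, let $q$ be uniform and independent of the data, and let $n\to\infty$. We prove (1). We use a separate radius for each level, as in [7], and count cells in a Poisson limit, in the manner of [4], [5].

Write the volume of an $s$-dimensional ball of diameter $D$ as $D^s/\kappa_s$. Then $\kappa_0=\kappa_1=1$ and $\kappa_s=(2s/\pi)\kappa_{s-2}$. Put $\gamma_s=\kappa_s^{2/s}$. Let $\Gamma$ be an independent gamma variable of shape $k$. Thus $E[\Gamma]=k$, $E[\Gamma^2]=k^2+k$, and a Poisson variable of mean $V$ is less than $k$ with probability $\Pr[\Gamma>V]$.

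*Negligible events:* An event of probability $\varepsilon$ contributes at most $\sum_t d(t+1)^d\min(\varepsilon,\pi_t)$ to the expected counts. This tends to zero with $\varepsilon$, uniformly in $n$. By (5), it suffices to count nodes with $\delta(v)\le r$ for each fixed $r$, provided that the limiting bound does not depend on $r$. We may also discard events of probability $o(1)$.

We therefore assume that $q$ is farther than $r$ from the boundary, and that all nonterminal sides have length within $p^{-1/3}$ of 1. Indeed, each of these $O(p^{d-1})$ lengths is a sum of $M+O(1)$ spacings of $pM$ uniform points, with $M\ge p$. It is distributed as the order statistic of that index, so Chernoff's bound gives failure probability $\exp(-\Omega(p^{1/3}))$.

*The chance of searching a node:* Specify a nonterminal node $v$ by its left-to-right position, and a terminal node by its sample index. Condition on the membership of the columns, on the samples that supply the cuts, and on the sample of $v$ if $v$ is terminal. This fixes at most $d$ samples in each column. The only constraint on each remaining sample is that it lie in its column, so these samples are independent and uniform there.

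Each column has volume $(1+o(1))p$ and holds $(1+o(1))p$ such samples. Le Cam's inequality [9] states that a sum of independent indicators with means $a_j$ is within total variation distance $\sum a_j^2$ of the Poisson law with the same mean. Consequently, a region of volume $V$ within distance $r$ of $q$ holds fewer than $k$ of these samples with probability $\Pr[\Gamma>V]+o(1)$, uniformly.

Suppose that the first positive gap of $v$ is $g_i$. From here on, $m=d-i$. Put $g'=(\sum_{a>i}g_a^2)^{1/2}$, and consider two regions:

- the part of the home cell at level $i-1$ at distance less than $g_i$ from $q$;
- if $m\ge1$, the part of the home cell at level $i$ at distance less than $g'$ from $q$.

Their samples precede $v$ in the search order and are closer than $\delta(v)$. If $v$ is searched, each region holds fewer than $k$ samples. Otherwise, either $k$ of them were examined or one was rejected, and in both cases the threshold is already at most $\delta(v)$.

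To estimate the volumes, dilate the home sides about $q$ to unit length, at a cost of $o(1)$. If $\theta_a\in[0,1]$ is the relative position of $q_a$ in its side, the mean of $4(u_a-q_a)^2$ over that side is $\xi_a=4(\theta_a^2-\theta_a+1/3)$. This is at most $4/3$, and has mean $2/3$ for uniform $\theta_a$.

A ball of diameter $D$ about $q$ meets the home cell at level $d-j$ in volume

$$V=\kappa_j^{-1}\int\Bigl(D^2-4\sum_{a\le d-j}(u_a-q_a)^2\Bigr)_+^{j/2}du,$$

the integral being over the home sides. Put $x=\sum_{a\le d-j}\xi_a$. For $j\ge2$, Jensen's inequality gives $V\ge(D^2-x)_+^{j/2}/\kappa_j$. For $j=1$, the inequality $\sqrt y\ge y/D$ on $[0,D^2]$ gives $D^2\le x+VD\le x+\frac38D^2+\frac23V^2$. Thus $V<\Gamma$ implies $D\le D_j(x)$, where

$$D_j(x)^2=x+\gamma_j\Gamma^{2/j}\quad(j\ge2),\qquad D_1(x)^2=\tfrac85x+\tfrac{16}{15}\Gamma^2. \tag{8}$$

Let $\sigma=\xi_1+\dots+\xi_{i-1}$. Using the larger of the two regions, we find that $v$ is searched with conditional probability at most

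$$\Pr\bigl[\,2g_i\le D_{m+1}(\sigma),\ \ 2g'\le D_m(\sigma+4/3)\,\bigr]+o(1).$$

The second condition is omitted when $m=0$.

*The counts:* Fix the level $l$ of $v$, the index $i$, and the set of $s$ later coordinates with positive gaps. Integrate over $q_1,\dots,q_l$; the range has bounded measure because $\delta(v)\le r$.

The coordinates before $i$ make the $\theta_a$ independent and uniform. Coordinate $i$ contributes length at most $D_{m+1}(\sigma)$. The $s$ later coordinates contribute at most the volume of a ball of diameter $D_m(\sigma+4/3)$. Each coordinate with zero gap contributes a factor $1+o(1)$. The density $p^{-l}$ cancels the number $(1+o(1))p^l$ of nodes. This pattern of gaps therefore contributes, in the limit, at most

$$F(m,s)=\kappa_s^{-1}E\bigl[D_{m+1}(\sigma)\,D_m(\sigma+4/3)^s\bigr]. \tag{9}$$

A terminal node has $g_d>0$, and each nonterminal level has one home node. Writing $b=l-i$, we obtain

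$$\limsup E[n_k]\le F(0,0)+\sum_{m=1}^{d-1}\sum_{s=1}^m\binom{m-1}{s-1}F(m,s), \tag{10}$$

$$\limsup E[n_t]\le d-1+\sum_{m=1}^{d-1}\sum_{b=0}^{m-1}\sum_{s=0}^b\binom bsF(m,s). \tag{11}$$

It remains to compare these sums with (1).

*Elementary estimates:* Let $\mu_j=(j!)^{1/j}$, so that $(j+1)/e\le\mu_j\le(j+1)/2$. The arithmetic-geometric mean inequality gives $\mu_{j+1}\le(j\mu_j+j+1)/(j+1)<\mu_j+2/3$. The recursion for $\kappa_j$ gives $\kappa_j^2\le j!$, as well as $\gamma_2=4/\pi$, $\gamma_3<\gamma_4<1.81$, and $\gamma_5<2.06$. Hence

$$\gamma_j\le\mu_j,\qquad \gamma_{j+1}<\mu_j+\tfrac23,\qquad \gamma_j\le\tfrac23j\ \ (j\ge2). \tag{12}$$

The numbers $w_s=(4/3)^{s/2}/\kappa_s$ satisfy $sw_s=(2\pi/3)w_{s-2}$, so

$$w_s\le w_1=\sqrt{4/3},\qquad sw_s<2.42. \tag{13}$$

We also use the following form of Hölder's inequality, for nonnegative numbers:

$$\prod_{t=1}^m(a+x_t)^{1/m}\ge a+\prod_{t=1}^m x_t^{1/m}. \tag{14}$$

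Put $\eta_j=j(k^{2/j}-1)$, which is nonincreasing in $j$. The factors of $T_l$ are $1+\sqrt{j+\eta_j}$. Since $\log(1+\sqrt x)$ is concave, exchanging $\eta_j$ and $\eta_{j'}$ between two of these factors cannot increase their product. Reverse the order of the $\eta$'s by disjoint exchanges. This gives $T_l\ge\prod_{i=1}^l(1+\beta_i)$, where $\beta_i^2=d-l+i+\eta_{d-i+1}$. Expanding the product as $1+\sum_i\beta_i\prod_{a>i}(1+\beta_a)$ yields

$$T_l\ge1+\sum_{i=1}^l\tau(d-i,l-i),\qquad \tau(m,b)=\sqrt{d-b+\eta_{m+1}}\prod_{t=d-b+1}^d\bigl(1+\sqrt{t+\eta_m}\bigr). \tag{15}$$

For $m\ge1$, define

$$X^2=\tfrac23(i-1)+\gamma_{m+1}k^{2/(m+1)},\qquad Y^2=\tfrac43i+\gamma_mk^{2/m},$$

$$B=i+\eta_{m+1},\qquad z^2=i+\eta_m+\mu_m.$$

Average $D_{m+1}(\sigma)$ over $\sigma$. By the inequalities of Jensen and Minkowski, the resulting function of $\Gamma$ has $L^{m+1}$ norm at most $X$.

For $m\ge2$, we have $D_m(\sigma+4/3)\le D_m(4i/3)$, which depends only on $\Gamma$. Its $L^m$ norm is at most $Y$. Its squared $L^{2m}$ norm is at most $\frac43i+\gamma_m(2k^2)^{1/m}\le\frac43z^2$. Here we used $2^{1/m}\gamma_m\le\frac43\mu_m$, which follows from (12) for $m\ge3$ and from $\gamma_2=4/\pi$ for $m=2$. Hölder's inequality now gives

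$$F(m,s)\le XY^s/\kappa_s\quad(s<m),\qquad F(m,s)\le Xw_sz^s\quad(s\le m,\ m\ge2). \tag{16}$$

*Terminal nodes:* By (12), $X^2\le\frac23(B-1)+\gamma_{m+1}$. Two applications of (14) give $\tau(m,m)\ge\sqrt B(1+z)^m$. We compare (10) with (15) for $l=d$.

1) Let $m\ge4$. Use $\binom{m-1}{s-1}=\frac sm\binom ms$, (13), and $X^2\le\gamma_{m+1}B$. The $m$th term of (10) is then at most
$$\frac{2.42\sqrt{\gamma_{m+1}}}{m}\,\sqrt B(1+z)^m\le\tau(m,m).$$
The last step uses $\gamma_5<2.06$ for $m=4$, and $\gamma_{m+1}\le(m+2)/2$ for $m\ge5$.

2) Let $m=2$ or $3$. The term is at most $w_1Xz(1+z)^{m-1}$. From $k^{2/m}\le k^{4/(m+1)}$ we get $\eta_m\le2\eta_{m+1}+\eta_{m+1}^2$, so $z^2\le B^2+\mu_3\le(1.7B)^2$. Therefore
$$\frac{w_1^2X^2}{B}\le\frac89+\frac{1.525}{B}\le\frac89+\frac{2.6}{z}\le\Bigl(1+\frac1z\Bigr)^2,$$
and the term is again at most $\tau(m,m)$.

3) Take $m=0$ and $m=1$ together, with $X$, $B=d+2k-3$, and $z^2=d+k^2-1$ evaluated at $m=1$. By (8) and the Cauchy–Schwarz inequality,
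$$F(0,0)+F(1,1)\le\sqrt{\tfrac{16}{15}(d+k^2+k)}\,\Bigl(1+\sqrt{\tfrac23(B+1)}\Bigr).$$
We claim that this is less than $(1+z)(1+\sqrt B)=1+\tau(0,0)+\tau(1,1)$. Since $d+k^2+k\le(1+z)^2$, for $B\ge3$ it is at most $(1+z)(1.033+0.974\sqrt B)$, which suffices. If $B<3$, then $k=1$ and $d=2$ or $3$. The two comparisons are $4.46<4.82$ and $5.58<6.59$.

Adding the three cases gives $\limsup E[n_k]<T_d$.

*Nonterminal nodes:* Put $\lambda_j^2=1+\eta_j/d$ and $A^2=i+\mu_m$. For $x,y\ge0$ with $y(d-j)\le xj$, we have $x+yk^{2/j}\le\lambda_j^2(x+y)$. With (12), this gives

$$X^2<\lambda_{m+1}^2\bigl(\tfrac23i+\mu_m\bigr),\qquad Y^2\le\lambda_m^2\bigl(\tfrac43i+\mu_m\bigr).$$

Thus $X<\lambda_{m+1}A$, $XY<\lambda_{m+1}\lambda_mA^2$, and $Y\le w_1\lambda_mA$. Since $w_1^{s-1}/\kappa_s=w_s/w_1\le1$, (16) gives $F(m,s)<\lambda_{m+1}A(\lambda_mA)^s$ for $s<m$. The $m$th term of (11) is therefore less than

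$$\begin{aligned}
\lambda_{m+1}A\sum_{b=0}^{m-1}(1+\lambda_mA)^b
&=\frac{\lambda_{m+1}}{\lambda_m}\bigl[(1+\lambda_mA)^m-1\bigr]\\
&\le\frac{\lambda_{m+1}}{\lambda_m}\Bigl[\prod_{t=i+1}^d(1+\lambda_m\sqrt t)-1\Bigr]\\
&=\sum_{b=0}^{m-1}\lambda_{m+1}\sqrt{d-b}\prod_{t=d-b+1}^d(1+\lambda_m\sqrt t)\ \le\ \sum_{b=0}^{m-1}\tau(m,b).
\end{aligned}$$

The first inequality is (14), applied twice. The second uses $t\lambda_j^2\le t+\eta_j$ for $t\le d$. Summing over $m$ and applying (15) gives $\limsup E[n_t]<\sum_{l<d}T_l$.

Hence **for fixed $k\ge1$ and $d\ge2$, and an independent uniform test sample, both inequalities in (1) hold for all sufficiently large $n$.** ∎

## IV. Conclusions

For uniform training samples and fixed $k$ and $d$, the constant expected time of the ordered partition follows from two binomial tail bounds and one convergent series. The argument needs no limit in $n$, no independence between search radii, and no separate treatment of the boundary.

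The simplification claimed here concerns that theorem. Our proof of the particular constants in (1) is longer than the approximate calculation in [7], whose assumptions it removes.

Those constants, unlike the theorem, do require a hypothesis on the test sample. Let $d=2$ and $q=(p/2,0)$, and take first $k$ and then $n$ large. The half disk of radius $\frac34\sqrt k$ about $q$ has area less than $0.89k$, so it holds fewer than $k$ samples with probability tending to one. All the first-level nodes meeting it are then searched. There are $(\frac32+o(1))\sqrt k$ of them, which exceeds $T_1=1+\sqrt{2k}$.
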